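\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\id}{\mathbf{id}}
\newcommand{\Lie}{\operatorname{Lie}}

\title{Local Projected Controllability of Nonlocal Continuity Equations without Commutators of Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goncharova, Pogodaev and Staritsyn recently proved a Lie rank criterion for the local projected controllability (LPC) of driftless control-linear nonlocal continuity equations over a separable Banach space. Suppose that the velocity fields and an $\R^N$-valued observable have smooth lifts at the initial measure, and that the iterated commutators of the fields, applied to the observable at that measure, span $\R^N$. Then the observations reached along characteristic solutions, with piecewise-constant controls and in arbitrarily short time, cover a neighborhood of the initial one. We give a shorter and more elementary proof under the same hypotheses; it also yields their criterion for smooth driftless ODEs on Banach manifolds. Commutators of flows, their asymptotic expansions and fractional time changes are replaced by a family of loops made of conjugated flows. A mixed derivative of the Jacobian determinant of the observed endpoint equals a determinant supplied by the rank condition. One of the loops is therefore nonsingular, and the inverse function theorem applies.
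\end{abstract}

\noindent\textbf{Keywords:} nonlocal continuity equation, projected controllability, Lie brackets, conjugated flows, Rashevskii--Chow theorem

\smallskip
\noindent\textbf{MSC Classification:} 93B05, 93B27, 35F25, 46T05

\section{Introduction}

By switching between its vector fields, a driftless control system can also move in the directions of their Lie brackets. In finite dimensions, brackets that span the tangent space make a whole neighborhood of the initial state reachable \cite{Rashevskii,Chow}. In infinite dimensions this is usually too much to expect, but one may still hope to prescribe finitely many measurements of the state. This leads to the following question: \emph{if the brackets, seen through an observation map $g$ with values in $\R^N$, span $\R^N$ at the initial state, do the reachable observations cover a neighborhood of the initial one?}

Questions of this kind go back to Hermes \cite{Hermes}, who considered linear observations of systems with a drift. Goncharova, Pogodaev and Staritsyn \cite{GPS} named the property \emph{local projected controllability} (LPC). They answered the question affirmatively for smooth driftless ODEs on Banach manifolds, and deduced their main theorem, a rank criterion for nonlocal continuity equations on the space of probability measures.

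The purpose of this paper is to prove both results more simply. The simplification comes from the fact that the system never has to move along a bracket. It only needs $N$ motions with linearly independent observed velocities, and the brackets serve to certify that such motions exist.

\subsection{Background and related results}

\paragraph{Commutators of flows.}
The only earlier proof of the two criteria that we know is the one in \cite{GPS}. It follows a classical route to the Rashevskii--Chow theorem; see, e.g., \cite{Jean}. A bracket of length $k$ is realized as the term of order $k$ in the expansion of an iterated commutator of flows, by a theorem of Mauhart and Michor \cite{MM} (see also \cite{KL}). Time is then replaced by its $k$-th root, separately for the two signs. Finally, differentiated remainder estimates show that the two branches join into a $C^1$ map. None of these steps appears below.

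Commutators with an independent time for each field are studied by Feleqi and Rampazzo \cite{FR}. Giannotti, Spiro and Zoppello \cite{GSZ} use commutators to build smooth families of maps whose velocities approximate brackets. The computation in our Lemma~\ref{lem:conj} is a simpler relative of those in these two papers.

\paragraph{Arguments in the state space.}
A well-known short proof of the Rashevskii--Chow theorem first finds an open reachable set by Krener's argument \cite{Krener}, and then carries it back to the initial point by reversed flows; see \cite[Appendix~A.4]{BP} for a recent account. The second step is unavailable for observations, since the flows do not act on $\R^N$. For instance, for $\dot x=u$, $x(0)=0$ and $g(x)=x^2$, the set of reachable observations has interior points, but $g(0)$ is not one of them. Another proof uses the manifold structure of orbits \cite{Sussmann}, \cite[Chapter~5]{AS}. The orbit theorem for Banach manifolds in \cite{LP} requires additional hypotheses.

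\paragraph{Conjugated flows and nonsingular loops.}
Our argument combines two classical ideas. The first is to work with vector fields transported by flows rather than with brackets. It is present in the work of Chow \cite{Chow} and underlies Sussmann's orbit theorem \cite{Sussmann}. The second is to linearize along a nonconstant trajectory that returns to its starting point, as in Coron's return method \cite{Coron} and Sontag's nonsingular loops \cite{Sontag}. We exhibit such a loop by one determinant identity, which involves neither the dimension of the state space nor any structure on the orbit.

\paragraph{Brackets of nonlocal vector fields.}
We take from \cite{GPS} the lift of the continuity equation to a Banach space of displacement maps. Brackets and commutator expansions for nonlocal fields on the Wasserstein space are also developed by Boulard, Hayat, Piccoli and Tr\'elat \cite{BHPT}. No formula for such brackets is needed here.

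\subsection{Main results}

Theorems~\ref{thm:ode} and~\ref{thm:main} below are Theorems~1 and~2 of \cite{GPS}, with unchanged hypotheses: a driftless control-linear system, a control set containing $[-1,1]^m$, smooth data (smooth lifts, in the case of measures), and a projected rank condition at the initial state. The statements are due to those authors, and our contribution is the proof.

To each right-nested bracket we attach a motion that goes out along a broken trajectory, follows one field for a time $s_i$, and then undoes the outward flows. Performing $N$ such motions in turn gives an observed endpoint $\mathcal F(s,\tau)$, where $\tau$ lists the outward times. It is smooth, and $\mathcal F(0,\tau)$ is the initial observation for every small $\tau$. Differentiating $\det D_s\mathcal F(0,\tau)$ once in each component of $\tau$, at $\tau=0$, gives the determinant of the $N$ projected brackets. Hence $D_s\mathcal F(0,\tau)$ is invertible for some small $\tau$, which proves LPC.

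Apart from differential calculus and the Jacobi identity, this uses only the smoothness of local flows and the inverse function theorem in $\R^N$. No result of \cite{GPS} is assumed: the two facts about the lift that we need are proved again.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} states the criterion for ODEs and introduces the conjugated flows. Section~\ref{sec:measures} describes the control problem for measures, and Section~\ref{sec:main} contains the lift and the main theorem. Standard facts are recalled in Appendix~\ref{app:facts}, and the proofs are given in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

All Banach spaces are real, and \emph{smooth} means $C^\infty$ in the sense of Fr\'echet. A vector field (VF) $v$ acts on a smooth $\R^N$-valued map $f$ by $(vf)(x)\doteq Df(x)[v(x)]$. Brackets satisfy $[v,w]f=v(wf)-w(vf)$, and $e^{tv}$ denotes the local flow of $v$.

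\subsection{Local projected controllability (LPC)}

Fix a compact set $U$ with $[-1,1]^m\subset U\subset\R^m$, and put $\mathcal U_T\doteq L^\infty([0,T];U)$. Let $v_1,\ldots,v_m$ be smooth VFs on a Banach manifold $\mathcal M$, and let $g\colon\mathcal M\to\R^N$ be smooth. We write $x^u$ for the solution of
\begin{equation}\label{eq:ode}
\dot x(t)=\sum_{j=1}^m u_j(t)\,v_j\bigl(x(t)\bigr),\qquad x(0)=x_0,\qquad u\in\mathcal U_T.
\end{equation}

\begin{definition}
System~\eqref{eq:ode} is \emph{LPC at $x_0$ w.r.t.\ $g$} if, for some $T>0$, the values $g(x^u(T))$ cover a neighborhood of $g(x_0)$. Here $u$ ranges over the controls in $\mathcal U_T$ whose solutions exist on $[0,T]$.
\end{definition}

\begin{theorem}[LPC on Banach manifolds]\label{thm:ode}
Assume that the vectors $(Wg)(x_0)$, $W\in\Lie\{v_1,\ldots,v_m\}$, span $\R^N$. Then, for every $T>0$, the values $g(x^u(T))$ given by piecewise-constant controls $u\in\mathcal U_T$ cover a neighborhood of $g(x_0)$. In particular, \eqref{eq:ode} is LPC at $x_0$ w.r.t.\ $g$.
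\end{theorem}

\subsection{Conjugated flows}

Let $I$ be a nonempty word in the letters $1,\ldots,m$, of length $|I|$. We associate with it a VF $v_I$ and a family of local maps $\Gamma_I(s,\tau)$, where $s\in\R$ and $\tau\in\R^{|I|-1}$. A one-letter word $j$ gives the VF $v_j$ and $\Gamma_j(s)\doteq e^{sv_j}$. Longer words are treated recursively:
\begin{equation}\label{eq:recursion}
v_{jI}\doteq[v_j,v_I],\qquad
\Gamma_{jI}\bigl(s,(\tau,t)\bigr)\doteq e^{-tv_j}\circ\Gamma_I(s,\tau)\circ e^{tv_j}.
\end{equation}
Thus $\Gamma_I$ is a composition of $2|I|-1$ flows. At $s=0$ they cancel in pairs, so that
\begin{equation}\label{eq:loop}
\Gamma_I(0,\tau)(x)=x
\end{equation}
whenever the left-hand side is defined.

For a vector variable $\tau=(\tau_1,\ldots,\tau_r)$, the symbol $\partial_\tau$ stands for the \emph{mixed} derivative $\partial_{\tau_1}\cdots\partial_{\tau_r}$. If $r=0$, it is the identity operator.

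\begin{lemma}\label{lem:conj}
For every word $I$, every $x\in\mathcal M$, and every $\R^N$-valued map $f$ that is smooth near $x$,
\[
\partial_\tau\partial_s\, f\bigl(\Gamma_I(s,\tau)(x)\bigr)\Big|_{s=0,\ \tau=0}=(v_If)(x).
\]
\end{lemma}

\begin{remark}[The first bracket]
The motion $e^{-\tau v_1}\circ e^{sv_2}\circ e^{\tau v_1}(x_0)$ has, at $s=0$, the observed velocity
\[
(v_2g)(x_0)+\tau\,([v_1,v_2]g)(x_0)+O(\tau^2).
\]
A commutator would add a fourth flow to cancel the first term. We keep this term, because only linear independence matters.
\end{remark}

\begin{remark}[Structure of the controls]\label{re:controls}
Let the vectors $(v_{I_i}g)(x_0)$, $i=1,\ldots,N$, form a basis of $\R^N$. The controls built in the proof of Theorem~\ref{thm:ode} are constant on each of $\sum_i(2|I_i|-1)$ equal subintervals of $[0,T]$, and their values depend smoothly on the target. A bracket $v_I$ of length $k$ thus costs $2k-1$ flows, whereas the corresponding iterated commutator consists of $3\cdot2^{k-1}-2$.
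\end{remark}

\section{Dynamics on the space of measures}\label{sec:measures}

\subsection{Conventions}

The setting is that of \cite{GPS}. Let $Q$ be a separable Banach space, $\P$ the set of its Borel probability measures, and $S_\sharp\mu$ the image of $\mu\in\P$ under a measurable map $S\colon Q\to Q$. The bounded continuous maps $Q\to Q$, with the supremum norm, form a Banach space $\mathscr Q$.

We fix an initial measure $\vartheta\in\P$ and an observable $g\colon\mathcal G\to\R^N$, where $\vartheta\in\mathcal G\subset\P$. A \emph{nonlocal vector field} (NVF) is a map $V\colon Q\times\P\to Q$. Everything below also applies to NVFs defined only on $Q\times\mathcal G$.

\subsection{Nonlocal continuity equations and LPC}

NVFs $V_1,\ldots,V_m$ and a control $u\in\mathcal U_T$ determine the equation
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\operatorname{div}\Bigl(\sum_{j=1}^m u_j(t)V_j(\cdot,\mu_t)\,\mu_t\Bigr)=0,\qquad\mu_0=\vartheta.
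\end{equation}
Its \emph{characteristics} are maps $\Xi_t\colon Q\to Q$ such that the curve $t\mapsto\Xi_t-\id_Q$ belongs to $C([0,T];\mathscr Q)$ and
\begin{equation}\label{eq:char}
\Xi_t(q)=q+\int_0^t\sum_{j=1}^m u_j(r)\,V_j\bigl(\Xi_r(q),(\Xi_r)_\sharp\vartheta\bigr)\d r,
\qquad q\in Q,\quad t\in[0,T].
\end{equation}
The curve $\mu^u_t\doteq(\Xi_t)_\sharp\vartheta$ is then a \emph{characteristic solution} of~\eqref{eq:CE}.

\begin{definition}
Equation~\eqref{eq:CE} is \emph{LPC at $\vartheta$ w.r.t.\ $g$ in the class of characteristic solutions} if, for some $T>0$, the values $g(\mu_T^u)$ cover a neighborhood of $g(\vartheta)$. Here $u$ ranges over the controls in $\mathcal U_T$ whose characteristic solutions exist on $[0,T]$ and end in $\mathcal G$.
\end{definition}

\section{Main results}\label{sec:main}

\subsection{Lifting to a Banach space}

For $X\in\mathscr Q$, let $\vartheta^X\doteq(\id_Q+X)_\sharp\vartheta$. The \emph{lifts} of an $\R^N$-valued map $f$ of the measure and of an NVF $V$ are
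\[
\widehat f(X)\doteq f(\vartheta^X),\qquad
\widehat V(X)(q)\doteq V\bigl(q+X(q),\vartheta^X\bigr).
\]

\begin{definition}[Smoothness]
We call $f$, respectively $V$, \emph{smooth at $\vartheta$} if its lift is a well-defined smooth map from an open neighborhood of $0\in\mathscr Q$ into $\R^N$, respectively into $\mathscr Q$.
\end{definition}

From now on, $g,V_1,\ldots,V_m$ are smooth at $\vartheta$, and $\mathcal D$ is an open neighborhood of $0\in\mathscr Q$ on which all their lifts are smooth. In particular, $\vartheta^X\in\mathcal G$ for $X\in\mathcal D$. The \emph{lifted system} is the following instance of~\eqref{eq:ode} on $\mathcal M=\mathcal D$:
\begin{equation}\label{eq:lifted}
\dot X_t=\sum_{j=1}^m u_j(t)\,\widehat V_j(X_t),\qquad X_0=0.
\end{equation}

\begin{proposition}\label{prop:lift}
Let $u\in\mathcal U_T$ be piecewise constant, and let $X\colon[0,T]\to\mathcal D$ solve~\eqref{eq:lifted}. Then $\Xi_t=\id_Q+X_t$ is the unique family of characteristics on $[0,T]$. Consequently, $\mu^u_T\in\mathcal G$ and $g(\mu_T^u)=\widehat g(X_T)$.
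\end{proposition}

\subsection{Derivatives along nonlocal vector fields and the rank condition}

The NVF $V_j$ acts on maps of the measure through the operator\footnote{The push-forward makes sense at $\mu=\vartheta^X$, $X\in\mathcal D$, even if $V_j(\cdot,\mu)$ is not Borel. With $S=\id_Q+\varepsilon V_j(\cdot,\mu)$ and $R=\id_Q+X$, the map $S\circ R$ is continuous. For Borel $B$, the set $S^{-1}(B)\cap R(Q)=R\bigl((S\circ R)^{-1}(B)\bigr)$ is therefore analytic, hence $\mu$-measurable, and $R(Q)$ has full measure.}
\[
(L_jf)(\mu)\doteq\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}
f\bigl([\id_Q+\varepsilon V_j(\cdot,\mu)]_\sharp\mu\bigr).
\]

\begin{lemma}\label{lem:derivative}
If $\widehat f$ is smooth on an open set $\mathcal D'\subset\mathcal D$, then $\widehat{L_jf}=\widehat V_j\widehat f$ on $\mathcal D'$.
\end{lemma}

The operators $L_j$ therefore preserve smoothness at $\vartheta$. Under the bracket $[A,B]=AB-BA$, they generate a Lie algebra $\Lie\{L_1,\ldots,L_m\}$.

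\begin{theorem}[LPC of nonlocal continuity equations]\label{thm:main}
Let $g,V_1,\ldots,V_m$ be smooth at $\vartheta$. Assume that $(P_1g)(\vartheta),\ldots,(P_Ng)(\vartheta)$ span $\R^N$ for some $P_1,\ldots,P_N\in\Lie\{L_1,\ldots,L_m\}$. Then, for every $T>0$, the values $g(\mu_T^u)$ given by piecewise-constant controls $u\in\mathcal U_T$ cover a neighborhood of $g(\vartheta)$. In particular, \eqref{eq:CE} is LPC at $\vartheta$ w.r.t.\ $g$ in the class of characteristic solutions, with arbitrarily small control time.
\end{theorem}

\section{Conclusion}

For smooth driftless systems, the projected rank condition says that a certain Taylor coefficient of a Jacobian determinant is nonzero. This is all that LPC requires, both on Banach manifolds and, after lifting, on the space of measures. The argument is qualitative: it does not estimate the size of the reachable neighborhood in terms of $T$. Commutator expansions remain the natural tool for such estimates.

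\appendix

\section{Flows and Lie brackets}\label{app:facts}

\paragraph{Flows.}
We use the following textbook theorem \cite[Chapter~IV, \S\S1--2]{Lang}. Let $v$ be a smooth VF on an open subset $\mathcal O$ of a Banach space. Through each $x\in\mathcal O$ passes a unique maximal integral curve $t\mapsto e^{tv}(x)$. The map $(t,x)\mapsto e^{tv}(x)$ is smooth on its domain, which is an open neighborhood of $\{0\}\times\mathcal O$, and $e^{-tv}(e^{tv}(x))=x$ there. It follows that any finite composition of flows is defined and jointly smooth for small times and initial points near a given one.

\paragraph{Right-nested brackets.}
As is well known, the span $\mathfrak s$ of the VFs $v_I$ from~\eqref{eq:recursion} is all of $\Lie\{v_1,\ldots,v_m\}$. Indeed, the VFs $A$ with $[A,\mathfrak s]\subset\mathfrak s$ include $v_1,\ldots,v_m$, and they form a Lie algebra because $[[A,B],C]=[A,[B,C]]-[B,[A,C]]$. Hence $[\mathfrak s,\mathfrak s]\subset\mathfrak s$.

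\section{Proofs}\label{app:proofs}

Lemma~\ref{lem:conj} and Theorem~\ref{thm:ode} are local. In their proofs we pass to a chart and regard $\mathcal M$ as an open subset of a Banach space.

\subsection{Proof of Lemma~\ref{lem:conj}}

For a one-letter word, the claim is the chain rule. Assume it for $I$, for all $f$ and $x$. For small $t$, put $f_t\doteq f\circ e^{-tv_j}$ and $x_t\doteq e^{tv_j}(x)$. The map $f_t$ is smooth near $x_t$, so~\eqref{eq:recursion} and the induction hypothesis give
\[
\partial_\tau\partial_s\, f\bigl(\Gamma_{jI}(s,(\tau,t))(x)\bigr)\Big|_{s=0,\ \tau=0}=(v_If_t)(x_t).
\]
Now differentiate at $t=0$, where $\dot x_t=v_j(x)$ and $\partial_tf_t=-v_jf$. Since $f_t(y)$ is jointly smooth in $(t,y)$, the derivative $\partial_t$ commutes with $v_I$, and the right-hand side yields
\[
v_j(v_If)(x)-v_I(v_jf)(x)=(v_{jI}f)(x).
\]
This is the claim for the word $jI$.\qed

\subsection{Proof of Theorem~\ref{thm:ode}}

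Since the $v_I$ span the Lie algebra, we can choose words $I_1,\ldots,I_N$ such that
\[
\Delta\doteq\det\bigl((v_{I_1}g)(x_0),\ldots,(v_{I_N}g)(x_0)\bigr)\neq0.
\]
Fix $T>0$, and put $n\doteq\sum_i(2|I_i|-1)$ and $h\doteq T/n$. For $s\in\R^N$ and $\tau=(\tau^1,\ldots,\tau^N)$ with $\tau^i\in\R^{|I_i|-1}$, let
\[
\mathcal F(s,\tau)\doteq g\bigl(\Gamma_{I_N}(s_N,\tau^N)\circ\cdots\circ\Gamma_{I_1}(s_1,\tau^1)(x_0)\bigr).
\]
We consider $\mathcal F$ on a cube where all scalar parameters lie in $(-\delta,\delta)$, with $\delta\in(0,h]$ so small that $\mathcal F$ is defined and smooth.

Every value of $\mathcal F$ is reachable at time $T$. Indeed, the argument of $g$ has the form $e^{a_nv_{j_n}}\circ\cdots\circ e^{a_1v_{j_1}}(x_0)$ with $|a_\ell|<h$. This point is $x^u(T)$ for the control whose $j_\ell$-th component equals $a_\ell/h$ on $[(\ell-1)h,\ell h)$ and whose other components vanish there. The control is admissible because $[-1,1]^m\subset U$.

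By~\eqref{eq:loop}, the $i$-th factor in $\mathcal F$ is the identity when $s_i=0$. Hence $\mathcal F(0,\tau)=g(x_0)$, and the $i$-th column of the matrix $D_s\mathcal F(0,\tau)$ is
\[
w_i(\tau^i)\doteq\partial_{s_i}\,g\bigl(\Gamma_{I_i}(s_i,\tau^i)(x_0)\bigr)\Big|_{s_i=0}.
\]
Different columns depend on disjoint groups of variables, and the determinant is linear in each column. Therefore, by Lemma~\ref{lem:conj},
\[
\partial_\tau\det D_s\mathcal F(0,\tau)\Big|_{\tau=0}
=\det\bigl(\partial_{\tau^1}w_1(0),\ldots,\partial_{\tau^N}w_N(0)\bigr)=\Delta\neq0.
\]
So $\det D_s\mathcal F(0,\tau)$ does not vanish identically on the cube. Fix a $\tau$ at which it is nonzero. By the inverse function theorem, $s\mapsto\mathcal F(s,\tau)$ maps a neighborhood of $0\in\R^N$ diffeomorphically onto a neighborhood of $g(x_0)$.\qed

\subsection{Proof of Proposition~\ref{prop:lift}}

Evaluations at points $q\in Q$ are bounded linear maps on $\mathscr Q$, so they commute with integrals, and they separate the elements of $\mathscr Q$. Hence, for a continuous curve $Y$ in $\mathcal D$, equation~\eqref{eq:char} for $\id_Q+Y_t$ is equivalent to the integral form of~\eqref{eq:lifted} for $Y$. In particular, $\id_Q+X_t$ is a family of characteristics.

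Let $\id_Q+Y_t$ be another one. By uniqueness of integral curves, $Y=X$ as long as $Y$ stays in $\mathcal D$. At a first exit time $t$, continuity would give $Y_t=X_t\in\mathcal D$, which is absurd. Thus $Y=X$ on $[0,T]$, and $\mu_T^u=\vartheta^{X_T}$.\qed

\subsection{Proof of Lemma~\ref{lem:derivative}}

Let $X\in\mathcal D'$ and $\mu=\vartheta^X$. By the definition of the lift,
\[
[\id_Q+\varepsilon V_j(\cdot,\mu)]\circ(\id_Q+X)=\id_Q+X+\varepsilon\widehat V_j(X).
\]
Therefore $f\bigl([\id_Q+\varepsilon V_j(\cdot,\mu)]_\sharp\mu\bigr)=\widehat f\bigl(X+\varepsilon\widehat V_j(X)\bigr)$ for small $\varepsilon$. It remains to differentiate at $\varepsilon=0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $P_i$ as a linear combination of iterated commutators of the $L_j$, and let $W_i$ be the same combination of brackets of the $\widehat V_j$. Repeated use of Lemma~\ref{lem:derivative} gives $(W_i\widehat g)(0)=(P_ig)(\vartheta)$, and these vectors span $\R^N$. Apply Theorem~\ref{thm:ode} to system~\eqref{eq:lifted} on $\mathcal D$, with the observation $\widehat g$. For every $T>0$, the values $\widehat g(X_T)$ given by piecewise-constant controls cover a neighborhood of $\widehat g(0)=g(\vartheta)$. By Proposition~\ref{prop:lift}, each of them equals $g(\mu_T^u)$ for the same control.\qed

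\end{document}
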